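# Minimum Feature Sets for $m$ Boolean Examples Take Time $2^{\Theta(m^2)}$ under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Horn and Martinez used set cover to show that it is hard to minimize the number of non-zero weights in a linear threshold function that fits $m$ examples. Their instances have Boolean features and one negative example, and all such instances can be solved in time $2^m$ times a polynomial. We show that a second negative example makes the exponent quadratic. Assuming the Exponential Time Hypothesis (ETH), exact minimization with Boolean features and two negative examples requires time $2^{\Omega(m^2)}$, even if any polynomial factor in the number $n$ of features is allowed. This matches exhaustive search. Under the same hypothesis we obtain the tight bound $(n/m)^{\Theta(m)}$ when the number of features is limited, provided that the limit on $n/m$ tends to infinity, is at most $2^m$, and meets mild regularity conditions.

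**Keywords:** linear threshold, feature selection, Boolean inputs, exponential time, lower bound.

## 1 Introduction

Suppose that we are given $m$ labeled examples with $n$ features each, and want a linear threshold function that classifies them correctly using as few features as possible. Van Horn and Martinez (1994) named this problem MINIMUM FEATURE SET (MIN FS). They transformed set cover on a universe $U$ into MIN FS with $|U|+1$ examples, all with Boolean features, and concluded that MIN FS is hard both to solve and to approximate.

Amaldi and Kann (1998) strengthened the limit on approximation to a factor $2^{\log^{1-\epsilon}n}$, unless NP has quasi-polynomial algorithms. For exact minimization with Boolean features, however, the best lower bound in terms of $m$ that we know of is still the $2^{\Omega(m)}$ that set cover supplies under ETH. There are also conditional bounds of the form $n^{s-\epsilon}$ for finding $s$ features, obtained through set cover from Pătraşcu and Williams (2010). These do no better as a function of $m$, because set cover can be solved in time $2^{|U|}$ times a polynomial. Exhaustive search, in contrast, may have to choose $m$ features from $2^m$ distinct ones. Thus the exponent has been known only to lie between $m$ and $m^2$.

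In section 2 we give the upper bounds. They show that a lower bound with exponent $m^2$ needs at least two examples of each class, and needs exponentially large weights.

In section 3 we encode a 3-CNF formula of length $N$ in only $O(\sqrt N)$ Boolean examples. Assuming ETH, we obtain the following for Boolean features, even with just two negative examples:

- MIN FS cannot be solved in time $2^{o(m^2)}n^{O(1)}$.
- MIN FS with at most $m2^{\lambda(m)}$ features cannot be solved in time $2^{o(m\lambda(m))}$. Here $\lambda(m)\le m$ is any function that tends to infinity and meets the regularity conditions of Corollary 6.

Both bounds are tight. For example, with $m^2$ features the complexity is $2^{\Theta(m\log m)}$.

## 2 Upper bounds for Boolean features

### 2.1 Preliminaries

**Definition 1** BOOLEAN MIN FS
Instance: *A list of $m$ examples $\mathbf x\in\{0,1\}^n$, each labeled positive or negative.*
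Problem: *Find a consistent $\mathbf w\in\mathbb Q^{n+1}$ of minimum cost, if one exists. Here $\mathbf w$ is* consistent *if $w_{n+1}+\sum_{j\le n}w_jx_j$ is positive on the positive examples and negative on the negative ones. Its* cost *is the number of $j\le n$ with $w_j\ne0$.*

ETH asserts that for some $c>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$. In this paper a *formula* is a CNF formula with one to three literals per clause, in which each variable occurs one to four times. Its *length* is its number of literal occurrences. The next theorem combines the sparsification lemma of Impagliazzo, Paturi and Zane (2001) with the linear-size reduction of Tovey (1984).

**Theorem 1** *If ETH holds, there is an $\epsilon>0$ such that satisfiability of formulas of length $N$ cannot be decided in time $O(2^{\epsilon N})$.*

### 2.2 Effect of the data on running time

The following bounds use only standard methods.

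**Theorem 2** *Up to a factor polynomial in $m$ and $n$, BOOLEAN MIN FS can be solved in time*

1. *$(en/m)^m$ if $n\ge m$, and $2^{O(m^2)}$ in all cases;*
2. *$2^m$, if one of the two classes has only one example;*
3. *$(2mW+1)^{O(m)}$, if we are given a $W\ge1$ such that some optimal solution has integer input weights of absolute value at most $W$.*

**Proof.** (1) A linear combination of the feature columns is also a combination of at most $m$ of them. So it suffices to test each set of at most $m$ features by linear programming. For $n\ge m$ there are at most $(en/m)^m$ such sets. After deleting repeated columns we have $n\le2^m$.

(2) Let $\mathbf x^0$ be, say, the only negative example. A set $J$ of features can suffice only if every positive example differs from $\mathbf x^0$ somewhere in $J$. Conversely, in that case the Hamming distance from $\mathbf x^0$ on $J$, minus $1/2$, is an affine function with the required signs. We therefore have a set cover problem on $m-1$ elements, which dynamic programming over subsets solves.

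(3) Process the features in order. For each integer vector in $[-mW,mW]^m$, record the least cost at which it has been reached as a weighted sum of the columns so far. An optimal solution has cost at most $m$, so its partial sums stay in this range. Finally, take the cheapest vector whose entries for positive examples all exceed its entries for negative examples. □

The instances of Van Horn and Martinez fall under both (2) and (3), the latter with $W=1$.

## 3 The complexity of exact minimization

Our main result is a transformation that trades examples for features.

**Theorem 3** *There are a constant $C$ and a deterministic algorithm with the following property. Given a formula $\varphi$ of length $N$ and a power of four $\ell\ge4$, the algorithm runs in time $2^{O(\ell)}N^{O(1)}$ and outputs an integer $s$ and an instance of BOOLEAN MIN FS with*

$$m\le C(N/\ell+\ell),\qquad n\le C(N/\ell+\ell)\,2^{10\ell}.$$

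*Exactly two examples are negative. There is a consistent weight vector of cost at most $s$ if and only if $\varphi$ is satisfiable.*

The proof passes through an intermediate problem.

**Definition 2** *A* selection system *is a system of homogeneous linear equations with two kinds of real variables. The* free *variables have coefficients in $\{0,\pm1\}$, and one of them, $u$, is called the* unit. *The* choice *variables have integer coefficients and are partitioned into* groups.

*The* width *of an equation is the least integer $\omega\ge1$ such that all its coefficients are less than $2^\omega$ in absolute value. The* size *of the system is the number of free variables, plus the number of groups, plus the sum of the widths.*

Note that the size does not count the choice variables.

**Definition 3** *A* $\tau$-solution *is an assignment with $u=1$ under which the two sides of each equation differ by at most $\tau$. It is* pure *if each group has exactly one non-zero variable.*

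### 3.1 From formulas to selection systems

Suppose that the sums of the groups are forced to be terms of a fast geometric progression. Then, in a pure solution, one equation can make $\ell$ comparisons, one in each digit. But it can compare only data held by groups that belong to the same digit, so we must also move data between digits. Doing this with a switching network would lose a factor $\log\ell$. We use the Hadamard transform instead. It turns a shift into a change of signs, which each group can make on its own.

**Lemma 4** *Let $\varphi$, $N$ and $\ell$ be as in Theorem 3, and let $\tau=\ell^{-10}$. In time $2^{O(\ell)}N^{O(1)}$ we can construct a selection system of size $O(N/\ell+\ell)$, with at most $2^{10\ell}$ variables per group, such that*

1. *every $\tau$-solution has a non-zero variable in each group;*
2. *if $\varphi$ is satisfiable, there is a pure $0$-solution in integers;*
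3. *if there is a pure $\tau$-solution, $\varphi$ is satisfiable.*

**Proof.** Write $\ell=q^2$ and $q=2^a$. Let $\Gamma=\mathbb F_2^{2a}$, so that $|\Gamma|=\ell$. The Hadamard matrix $H=((-1)^{\alpha\cdot\beta})_{\alpha,\beta\in\Gamma}$ is symmetric and satisfies $H^2=\ell I$. A *word* is an element of $\{0,1\}^\Gamma$.

*Blocks.* Divide the variables of $\varphi$ into blocks of $\ell/4$, the last possibly smaller, and do the same with the clauses. For each literal occurrence, join the block of its variable to the block of its clause. The result is a bipartite multigraph of maximum degree at most $\ell$. By König's theorem we can properly color its edges with the elements of $\Gamma$, in polynomial time.

A word $y$ placed at a block gives the value $y[\gamma]$ to the edge of color $\gamma$ at that block, if there is one. We read this as the truth value of the variable in that occurrence. At a variable block, call $y$ *legal* if all occurrences of each variable receive the same value. At a clause block, call $y$ legal if the values satisfy each clause of the block. Then $\varphi$ is satisfiable if and only if the blocks $\kappa$ can be given legal words $y_\kappa$ such that

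$$y_\kappa[\gamma]=y_{\kappa'}[\gamma]\quad\text{for every edge }\kappa\kappa',\text{ where }\gamma\text{ is its color}.\tag{1}$$

Add empty variable blocks until the number of blocks is a multiple $B\ell$ of $\ell$. Then $B\ell\le8N/\ell+\ell+2$. Name the blocks by the pairs $(t,\alpha)$ with $1\le t\le B$ and $\alpha\in\Gamma$.

*Moving the bits.* Fix $t$. Write each $\sigma\in\Gamma$ as $\sigma^{(1)}+\sigma^{(2)}$, where the summands are supported on the first and last $a$ coordinates respectively. Consider words $x^r_{t,\alpha}$, for $r=0,1,2$, that satisfy

$$x^0_{t,\alpha}[\sigma]=y_{(t,\alpha)}[\alpha+\sigma],\tag{2}$$

$$x^r_{t,\alpha}[\sigma]=x^{r-1}_{t,\,\alpha+\sigma^{(r)}}[\sigma]\qquad(r=1,2).\tag{3}$$

These relations imply

$$y_{(t,\alpha)}[\gamma]=x^2_{t,\gamma}[\alpha+\gamma].\tag{4}$$

So after two rounds, all bits of color $\gamma$ lie in the word with index $\gamma$.

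For round $r$, divide $\Gamma$ into $q$ classes according to the value of $\sigma^{(r)}$. Cut each class into $\lceil q/a\rceil$ *packets* of at most $a$ elements. This gives at most $2\ell/a$ packets per round. For a packet $p$, let $\sigma_p$ be the common value of $\sigma^{(r)}$ on $p$. Let $\mathrm{val}_p(x)\in\{0,\ldots,q-1\}$ be the integer whose binary digits are the $x[\sigma]$, $\sigma\in p$, in some fixed order.

Given $t$, $r$ and $p$, define vectors $f,f'\in\mathbb Z^\Gamma$ by

$$f(\alpha)=\mathrm{val}_p(x^{r-1}_{t,\alpha}),\qquad f'(\alpha)=\mathrm{val}_p(x^r_{t,\alpha}).$$

Relation (3) holds for all $\alpha$ and all $\sigma\in p$ exactly when $f'(\alpha)=f(\alpha+\sigma_p)$ for all $\alpha$. This in turn holds exactly when some $h\in\mathbb Z^\Gamma$ with $\|h\|_\infty\le\ell q$ satisfies

$$\ell f=Hh,\qquad \ell f'=Hh',\qquad\text{where }h'(\beta)=(-1)^{\sigma_p\cdot\beta}h(\beta).\tag{5}$$

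Indeed, $(Hh')(\alpha)=(Hh)(\alpha+\sigma_p)$, so (5) implies the shift relation. For the converse take $h=Hf$.

*Free variables.* Besides $u$, there are nine vectors $b_0,\ldots,b_8\in\mathbb R^\Gamma$. List $\Gamma$ as $\alpha_1,\ldots,\alpha_\ell$, and impose

$$b_j=Hb_{j-1}\ \ (1\le j\le8),\qquad b_0(\alpha_1)=u,\qquad b_0(\alpha_{i+1})=b_8(\alpha_i)\ \ (i<\ell).\tag{6}$$

We write $b$ for $b_0$. Since $H^8=\ell^4I$, the exact solution with $u=1$ is integral and has $b(\alpha_i)=\ell^{4(i-1)}$.

*Groups.* There are two kinds.

- For each $t$, $\alpha$ and $r\in\{0,1,2\}$, the group $X^r_{t,\alpha}$ has one variable for each word $x$. When $r=0$ we include only the words obtained by (2) from a legal word of block $(t,\alpha)$.
- For each $t$, $\beta$ and $r\in\{1,2\}$, the group $Y^r_{t,\beta}$ has one variable for each function $k$ from the packets of round $r$ to the integers in $[-\ell q,\ell q]$.

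A group of the first kind has at most $2^\ell$ variables. One of the second kind has at most $(2q^3+1)^{2\ell/a}\le(q^5)^{2\ell/a}=2^{10\ell}$.

*Equations on the groups.* If $G$ is a group with variables $v_\xi$ and $\psi$ is an integer function of the index $\xi$, let $G\langle\psi\rangle$ denote $\sum_\xi\psi(\xi)v_\xi$. We fix the sum of every group:

$$X^r_{t,\alpha}\langle1\rangle=b(\alpha),\qquad Y^r_{t,\beta}\langle1\rangle=b_1(\beta).\tag{7}$$

For each $t$, each $r\in\{1,2\}$ and each packet $p$ of round $r$, we impose

$$\begin{aligned}\sum_\alpha X^{r-1}_{t,\alpha}\langle\ell\,\mathrm{val}_p(x)\rangle&=\sum_\beta Y^r_{t,\beta}\langle k(p)\rangle,\\ \sum_\alpha X^r_{t,\alpha}\langle\ell\,\mathrm{val}_p(x)\rangle&=\sum_\beta Y^r_{t,\beta}\langle(-1)^{\sigma_p\cdot\beta}k(p)\rangle.\end{aligned}\tag{8}$$

Finally, for each clause block $(t,\alpha)$ we impose

$$\sum_\gamma\Big(X^2_{t,\gamma}\big\langle x[\alpha+\gamma]\big\rangle-X^2_{t'(\gamma),\gamma}\big\langle x[\alpha'(\gamma)+\gamma]\big\rangle\Big)=0.\tag{9}$$

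Here $\gamma$ ranges over the colors present at the block, and $(t'(\gamma),\alpha'(\gamma))$ is the other end of the edge of color $\gamma$.

There are $9\ell+1$ free variables and $5B\ell$ groups. Equations (6), (7) and (9) number $O(B\ell)$ and have width 1. There are at most $8B\ell/a$ equations (8). Their coefficients are at most $\ell q=2^{3a}$ in absolute value, so each has width at most $4a$. The size is therefore $O(B\ell)$, as required.

*Reading digits.* Consider any $\tau$-solution. Multiplication by $H$ increases the maximum norm by a factor of at most $\ell$, so (6) gives

$$|b(\alpha_{i+1})-\ell^4b(\alpha_i)|\le(2+\ell+\cdots+\ell^7)\tau\le\ell^8\tau\le1/16.$$

Since $b(\alpha_1)\ge1/2$, induction shows that $b(\alpha_i)\ge1/2$ and $b(\alpha_{i+1})\ge(\ell^4-1)b(\alpha_i)$. It follows that

$$|b\cdot d|\ge1/4\quad\text{for every non-zero }d\in\mathbb Z^\Gamma\text{ with }\|d\|_\infty\le\ell^3.\tag{10}$$

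To see this, take the largest $i$ with $d(\alpha_i)\ne0$. Then $|b\cdot d|\ge b(\alpha_i)\big(1-\ell^3/(\ell^4-2)\big)\ge1/4$.

We can now prove the three assertions.

(1) By (7), the sum of group $X^r_{t,\alpha}$ is within $\tau$ of $b(\alpha)$. By (6) and (7), the sum of $Y^r_{t,\beta}$ is within $2\tau$ of $(Hb)(\beta)$. Both of these numbers have absolute value at least $1/4$ by (10). So no group sums to zero.

(2) Take legal words satisfying (1), and define the words $x^r_{t,\alpha}$ by (2) and (3). Solve (6) exactly. In $X^r_{t,\alpha}$, give the value $b(\alpha)$ to the variable indexed by $x^r_{t,\alpha}$. In $Y^r_{t,\beta}$, give the value $b_1(\beta)$ to the variable indexed by the function $p\mapsto(Hf)(\beta)$, where $f$ is the vector belonging to $t,r,p$. Set all other choice variables to zero.

Then (7) holds. Equations (8) follow from (5) and the identity $(Hb)\cdot h=b\cdot Hh$. Equations (9) follow from (1) and (4). The solution is pure by the first assertion.

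(3) In a pure $\tau$-solution, the non-zero variables select words $x^r_{t,\alpha}$ and functions $k^r_{t,\beta}$. The value of each such variable is the sum of its group. Fix $t,r,p$, define $f$ and $f'$ from the selected words, and put $h(\beta)=k^r_{t,\beta}(p)$. The first equation of (8) gives

$$|b\cdot(\ell f-Hh)|\le\tau+\ell\cdot\ell q\cdot\tau+\ell\cdot\ell q\cdot2\tau\le4\ell^3\tau<1/4.$$

The integer vector $\ell f-Hh$ has maximum norm at most $q^3+q^5\le\ell^3$, so it is zero by (10). The second equation of (8) gives $\ell f'=Hh'$ in the same way. Thus (5) holds for every packet, and so (3) holds.

Define the words $y_\kappa$ by (2). They are legal and satisfy (4). At a clause block $\kappa$, let $d(\gamma)=y_\kappa[\gamma]-y_{\kappa'}[\gamma]$ if there is an edge $\kappa\kappa'$ of color $\gamma$, and let $d(\gamma)=0$ otherwise. Equation (9) gives $|b\cdot d|\le(2\ell+1)\tau<1/4$, so $d=0$. Hence (1) holds and $\varphi$ is satisfiable. □

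### 3.2 From selection systems to examples

**Lemma 5** *Suppose we are given an integer $S$ and a selection system of size at most $S$, with $M$ choice variables in $g$ groups. In time polynomial in $S$ and $M$ we can construct an instance of BOOLEAN MIN FS with $O(S)$ examples, exactly two of them negative. Its features are the choice variables and $s_0=O(S)$ auxiliary features. Furthermore:*

1. *If the system has a pure $0$-solution in integers, there is a consistent weight vector of cost $s_0+g$.*
2. *In every consistent weight vector, all auxiliary features have non-zero weight. After division by a common positive number, the weights of the choice variables extend to a $2^{-S}$-solution.*

**Proof.** We reduce the coefficients, replace the equations by sign conditions, and then replace the conditions by examples.

*Step 1: Boolean coefficients.* Take an equation of width $\omega$ and move all its terms to one side. Write the part involving choice variables as $\sum_{i<\omega}2^iP_i-\sum_{i<\omega}2^iP_i'$, where the linear forms $P_i$ and $P_i'$ have coefficients in $\{0,1\}$. Introduce new free variables with the equations

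$$P_{\omega-1}-z_{\omega-1}=0,\qquad z_i-\hat z_i=0,\qquad z_i+\hat z_i+P_{i-1}-z_{i-1}=0\qquad(1\le i<\omega).$$

Do the same for the $P_i'$, with variables $z_i'$ and $\hat z_i'$. In the original equation, replace the choice part by $z_0-z_0'$.

Suppose that all the new equations hold to within $\eta$, and let $\Delta_i=|z_i-\sum_{j\ge i}2^{j-i}P_j|$. Then $\Delta_{\omega-1}\le\eta$ and $\Delta_{i-1}\le2\Delta_i+2\eta$, so $\Delta_0\le(3\cdot2^{\omega-1}-2)\eta$. The same bound applies to $z_0'$. The original equation therefore holds to within $3\cdot2^\omega\eta\le2^{S+2}\eta$.

Treat every equation in this way, and call the result the *reduced system*. It has $O(S)$ equations and $V=O(S)$ free variables. Its $2^{-2S-2}$-solutions give $2^{-S}$-solutions of the original system, and every integer $0$-solution of the original extends to an integer $0$-solution of it.

*Step 2: Sign conditions.* Let $T=2S+2+\lceil\log_2(V+1)\rceil$. Put $u_T=u$, and add free variables $u_i,\hat u_i$ with the equations

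$$u_i-\hat u_i=0,\qquad u_i+\hat u_i-u_{i+1}=0\qquad(0\le i<T).\tag{11}$$

For each free variable $v$, create four auxiliary features $v^+,v^-,\bar v^+,\bar v^-$. Create eight more, named $c_1,\ldots,c_6,d,d'$. Write $w(I)$ for the total weight of a set $I$ of features. We require that

- each of $v^+,\bar v^+,c_j$ have positive weight, and each of $v^-,\bar v^-,d,d'$ have negative weight;
- $w(c_j)+w(d)>0$ for each $j$, and $w(d')+\sum_jw(c_j)<0$.

To *pin* a set $I$, containing neither $d$ nor any $c_j$, is to require that $w(I)+w(d)<0$ and that $w(I)+w(c_j)>0$ for each $j$. We pin the following sets:

- $\{v^+,v^-,\bar v^+,\bar v^-\}$, for each free variable $v$;
- $\{u_0^+,u_0^-,d'\}$;
- one set for each equation of the reduced system and of (11). It contains the choice variables with coefficient 1, the features $v^+,v^-$ for each free $v$ with coefficient 1, and the features $\bar v^+,\bar v^-$ for each free $v$ with coefficient $-1$.

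In all there are $O(S)$ conditions, each of the form $w(I)>0$ or $w(I)<0$.

Suppose that they hold, and let $\theta=\min_jw(c_j)>0$. All auxiliary weights are non-zero. Every pinned set satisfies $-\theta<w(I)<-w(d)<\theta$. Give each choice variable its weight, and each free variable $v$ the value $w(v^+)+w(v^-)$. An equation with $\nu$ coefficients equal to $-1$ then holds to within $(\nu+1)\theta$.

Since $w(d')<-6\theta$, we have $u_0>5\theta$. Equations (11) give $u_{i+1}\ge2u_i-4\theta$, and so $u-4\theta>2^T\theta$. Divide all values by $u$. Each equation of the reduced system now holds to within $(V+1)2^{-T}\le2^{-2S-2}$. By Step 1 we have a $2^{-S}$-solution of the original system.

Conversely, take a pure integer $0$-solution, extend it to the reduced system, and multiply it by $13\cdot2^T$. Set $u_i=\hat u_i=13\cdot2^i$. Use the values of the choice variables as their weights, and put

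$$w(c_j)=2,\qquad w(d)=-1,\qquad w(d')=-13,$$

$$w(v^+)=\max(v,0)+1,\qquad w(v^-)=\min(v,0)-1.$$

Define $w(\bar v^+)$ and $w(\bar v^-)$ in the same way from $-v$. Every pinned set has weight zero, so these integer weights satisfy all the conditions.

*Step 3: Examples.* Add two last auxiliary features $o^+$ and $o^-$, with the conditions $w(o^+)>0$ and $w(o^-)<0$. Let $F$ be the set of all features, and identify a Boolean example with the set of features on which it equals 1. The negative examples are $\emptyset$ and $F$. For each condition $w(I)>0$ we include the positive example $I$. For each condition $w(I)<0$ we include the positive example $F\setminus I$.

If $\mathbf w$ is consistent, the negative examples give $-w_{n+1}>\max(0,w(F))$. A positive example $I$ then forces $w(I)>0$. A positive example $F\setminus I$ forces $w(F\setminus I)>w(F)$, which means $w(I)<0$. So all the conditions hold, and assertion (2) follows from Step 2.

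For assertion (1), start from the integer weights of Step 2. Choose integers $w(o^+)\ge1$ and $w(o^-)\le-1$ that make $w(F)=0$, and set $w_{n+1}=-1/2$. Both negative examples have weight 0 and every positive example has weight at least 1. Thus $\mathbf w$ is consistent, and its cost is $s_0+g$. □

### 3.3 The lower bounds

**Proof of Theorem 3.** Construct the system of Lemma 4. Let $S$ be its size plus $10\log_2\ell$, so that $S=O(N/\ell+\ell)$ and $2^{-S}\le\ell^{-10}$. Apply Lemma 5 and put $s=s_0+g$. The bounds on $m$, $n$ and the running time follow from the two lemmas.

If $\varphi$ is satisfiable, Lemmas 4(2) and 5(1) give a consistent vector of cost $s$. Conversely, suppose that a consistent vector has cost at most $s$. By Lemma 5(2) it yields an $\ell^{-10}$-solution with at most $g$ non-zero choice variables. This solution is pure by Lemma 4(1), so $\varphi$ is satisfiable by Lemma 4(3). □

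**Corollary 6** *Assume ETH. There is a $\delta>0$ for which the following hold, even on linearly separable instances with exactly two negative examples.*

1. *BOOLEAN MIN FS cannot be solved in time $2^{\delta m^2}n^{O(1)}$.*
2. *Let $\lambda$ be a positive integer function, computable in time polynomial in $m$, such that $\lambda(m)\to\infty$, $\lambda(m)\le m$ and $\lambda(m+1)\le2\lambda(m)$. Then BOOLEAN MIN FS restricted to $n\le m2^{\lambda(m)}$ cannot be solved in time $O(2^{\delta m\lambda(m)})$.*

**Proof.** Take $\epsilon$ from Theorem 1 and $C$ from Theorem 3. We may assume $C\ge5$. Put $\delta=\epsilon/(65C^2)$, and let $\varphi$ be a formula of sufficiently large length $N$. After applying Theorem 3 we test for linear separability by linear programming. If the test fails then $\varphi$ is unsatisfiable, so the supposed algorithm need only be run on separable instances.

(1) Let $\ell$ be the largest power of four not exceeding $\sqrt N$. Then $m\le5C\sqrt N$ and $n=2^{O(\sqrt N)}$. We would decide $\varphi$ in time $2^{25C^2\delta N+O(\sqrt N)}$, contrary to Theorem 1.

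(2) Let $m$ be the least integer with $m\lambda(m)\ge16C^2N$. By minimality,

$$m\lambda(m)\le4(m-1)\lambda(m-1)<64C^2N.$$

In particular $\lambda(m)=O(\sqrt N)$. Let $\ell$ be the largest power of four not exceeding $\lambda(m)/(2C)$. For large $N$ we have $\ell\ge4$ and $\ell>\lambda(m)/(8C)$. Hence $C\ell\le m/2$, $CN/\ell\le m/2$ and $10\ell\le\lambda(m)$.

The instance of Theorem 3 therefore has at most $m$ examples and at most $m2^{\lambda(m)}$ features. Repeat a positive example until there are exactly $m$. We would then decide $\varphi$ in time $2^{64C^2\delta N+O(\sqrt N)}$, again a contradiction. □

By Theorem 2(1), both exponents are optimal up to the value of $\delta$. By Theorem 2(2), two negative examples cannot be replaced by one.

The closest earlier result we know of is due to Knop, Pilipczuk and Wrochna (2020). They consider $m$ linear equations in non-negative integer unknowns, with all coefficients and right-hand sides in $\{0,\pm1\}$. They show that under ETH the $2^{O(m\log m)}$ algorithm of Eisenbrand and Weismantel (2020) is optimal. Corollary 6 shows that, under the same hypothesis, selecting features is much harder than solving such an integer program with the same number of rows. Gupte and Vaikuntanathan (2021) give conditional evidence that exhaustive search is optimal for sparse linear regression, but they measure time in terms of the sparsity and do not restrict the data to be Boolean.

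Several of our ingredients have precedents. That $m$ Boolean constraints can force weights of size $m^{\Omega(m)}$ is due to Håstad (1994) and Alon and Vũ (1997), who also use the characters of the cube. Equations (6) are a simple form of this phenomenon. Step 1 of Lemma 5 is a variant of the bit-by-bit coefficient reduction of Knop et al. Replacing equations by strict inequalities with a small tolerance appears in Arora, Babai, Stern and Sweedyk (1997). Dividing a sparse instance into blocks and coloring the connections is a familiar device in ETH reductions (Cygan et al., 2017).

Finally, our bounds concern exact minimization in the worst case. The hard instances have a cost bound of the same order as the number of examples, so they are not samples from which the VC bound of Van Horn and Martinez would promise good generalization. We have not shown that approximation within a constant factor also needs a quadratic exponent, and we leave that question open.
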